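# Sequential Compressed Sensing in R Rounds: The Sharp Threshold and Its Measurement Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, including the leading constant, the smallest signal amplitude at which $R$ rounds of noisy linear measurements can recover the support of a $k$-sparse vector in $\mathbb R^n$. With unit noise variance and unit sensing energy per dimension, it is $\sqrt{2\log k}+\sqrt{2\log^{(R)}n}$, where $\log^{(R)}$ is the $R$-fold iterated logarithm. The converse holds for arbitrary sensing matrices with any number of rows. A procedure using $O(k\log(n/k))$ measurements attains the threshold for signals of arbitrary signs and dynamic range. For $R\ge2$ it needs only $O(k\log k+k\log n/\log(k\log n))$ measurements. This count is also optimal at the threshold when $R=2$ and $k\le n^{1/3}$.**

***Index Terms*—Adaptive sensing, compressed sensing, support recovery, rounds of adaptivity, strong converse**

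## I. Introduction

Let $\mathbf x\in\mathbb R^n$ have at most $k$ non-zero entries. We wish to identify its support $S$ from noisy linear measurements. An *$R$-round procedure* observes

$$\mathbf y_r=\mathbf A_r\mathbf x+\mathbf w_r,\qquad r=1,\dots,R,$$

and returns an estimate $\widehat S$. The noise entries are independent $\mathcal N(0,\sigma^2)$ variables. The matrix $\mathbf A_r$, which may be empty, can depend on $\mathbf y_1,\dots,\mathbf y_{r-1}$ and on internal randomness $\omega$. The procedure has *budget* $M$ if, whatever it observes,

$$\sum_{r=1}^R\|\mathbf A_r\|_F^2\le M. \tag{1}$$

The total number of rows is the number of measurements. We write $\mathcal X(k,\mu)$ for the set of vectors with at most $k$ non-zero entries, each of magnitude at least $\mu\sigma\sqrt{n/M}$.

A single round requires $\mu$ of order $\sqrt{\log n}$. Haupt, Baraniuk, Castro and Nowak [1] showed that order $\sqrt{\log k+\log\log_2\log n}$ suffices with about $\log_2\log n$ rounds and $O(k\max\{\log k\log\log n,\log n\})$ measurements, with (1) holding in expectation. For non-negative signals and failure probability $\delta$, Malloy and Nowak [2] reached $\mu=\sqrt{20\log(8k/\delta)}$ with $2k\log_2(n/k)$ measurements. Their procedure takes about $\log_2(n/k)$ rounds.

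Each round requires the sensor to be reconfigured, so it is natural to ask how much each one gains. We answer this for every $R$, with the exact leading constant. We also show that the optimal amplitude is compatible with $o(k\log n)$ measurements whenever $R\geq 2$ and $k=n^{o(1)}$.

## II. Main Results

Logarithms are natural. Put $\ell_1=\log n$ and $\ell_{r+1}=\max\{1,\log\ell_r\}$, and define

$$\lambda_R=\sqrt{2\log k}+\sqrt{2\ell_R},\qquad L=\log(k\log n),\qquad m_*=k\log k+\frac{k\log n}{L}.$$

Our procedure is Algorithm 1 in the next section.

**Theorem 1.** *For all $\epsilon,\delta\in(0,1)$ there is a constant $C=C(\epsilon,\delta)$ with the following property. For every $R\ge1$ and $1\le k\le n/C$, Algorithm 1 is an $R$-round procedure with budget $M$ that recovers the support of each*

$$\mathbf x\in\mathcal X\big(k,\ (1+\epsilon)\lambda_R+C\big)$$

*with probability at least $1-\delta$. It uses at most $Ck\log(n/k)$ measurements. If $R\ge2$, the number of measurements is also at most $Cm_*$.*

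No procedure has a smaller leading constant, even if the non-zero values are known and the number of measurements is unlimited.

**Theorem 2.** *Fix $\theta\in(0,1)$. Let $k$ and $R$ depend on $n$ so that $k=o(n)$ and $\lambda_R\to\infty$. Let $S$ be a uniformly random $k$-subset of $[n]$, and let $\mathbf x=\theta\lambda_R\,\sigma\sqrt{n/M}\,\mathbf 1_S$. Then every $R$-round procedure with budget $M$ satisfies*

$$\mathbb P(\widehat S=S)\le\theta^{2k}+o(1).$$

The term $\theta^{2k}$ reflects the option of spending the whole budget on a fraction $\theta^2$ of the coordinates. It vanishes as $k\to\infty$. The third result bounds the number of measurements needed near the threshold.

**Theorem 3.** *Fix $K\ge1$ and $R\geq2$, let $n$ be sufficiently large, and let $k\le\sqrt n$. Suppose an $R$-round procedure with budget $M$ and at most $m$ measurements recovers the support of each $\mathbf x\in\mathcal X(k,\mu)$ with probability at least $3/4$.*

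*(a) If $R=2$ and $\mu^2\le\min\{KL,\log n\}$, then $m\ge c\,m_*$ for a constant $c=c(K)>0$.*

*(b) If $\max\{\mu^2,\log k\}\le K\ell_R$, then $m\ge k(\log n)^{1-o(1)}$.*

The amplitude in [1] has the order of $\lambda_3$. Three rounds therefore attain it, and two rounds cannot when $\log k=o(\log\log n)$. As $k\to\infty$, the fully adaptive limit $\sqrt{2\log k}$ is reached exactly when $\ell_R=o(\log k)$. Two rounds reach it if $\log k\gg\log\log n$, and $\log^*n+O(1)$ rounds always do.

For $R=2$, $k\le n^{1/3}$, $\epsilon\le1/5$ and $\delta\le1/4$, Theorem 3(a) applies to the amplitude in Theorem 1. Algorithm 1 then has both the optimal amplitude, up to the factor $1+\epsilon$, and the optimal order of measurements. We do not claim that its measurement count is optimal outside the ranges of Theorem 3.

*Remark.* Suppose (1) is imposed only in expectation, as in [1]. For $k\to\infty$ and $k=o(n)$, the threshold for failure probability $\delta$ is then $\sqrt{1-\delta}\,\lambda_R$. To attain it, choose $p$ slightly above $1-\delta$. With probability $p$, run Algorithm 1 with budget $M/p$ and a small failure probability; otherwise measure nothing. Conversely, let $\mu=\theta\sqrt{1-\delta}\,\lambda_R$, and halt the procedure before its energy exceeds $M/(\theta(1-\delta))$. By Markov's inequality it is halted with probability at most $\theta(1-\delta)$. By Theorem 2, applied with $\sqrt\theta$, it succeeds without being halted with probability $o(1)$.

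## III. The R-Round Sensing Algorithm

As in [1], the procedure maintains a shrinking set of candidates and sets the other columns of its matrices to zero. The set shrinks much faster here than by halving. Our schedule follows Agarwal, Agarwal, Assadi and Khanna [3], who found the order $\log k+\ell_R$ for identifying the $k$ most biased of $n$ coins in $R$ rounds. Theirs is the closest earlier result on rounds. It samples one coordinate at a time and does not identify the constant.

The two extreme values of $\lambda_R$ have also appeared before. The value $\lambda_1$ is the selection threshold in the Gaussian sequence model [4]. The value $\sqrt{2\log k}$ is attained by coordinate-wise sequential tests, which take at least $n$ measurements [5], [6]. Lower bounds of that order for the expected number of misclassified coordinates are in [6], [7]. Theorem 2 concerns the probability of exact recovery under arbitrary matrices, where errors at different coordinates can be strongly dependent. Rounds are traded against measurements in [8]–[10], in a model without measurement noise or an energy budget.

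Several ingredients are borrowed. The screening step uses the pilot-and-debias construction of Ndaoud and Tsybakov [11]. The voting step combines sparse hashing matrices, as in [1], with the ratio test of Indyk, Price and Woodruff [8]. In the converses, the round-by-round bound on concentration of energy is akin to arguments in [3], [9], [12]. The use of Gaussian concentration on dilated decoding regions comes from Tillich and Zémor [13].

From now on we rescale so that **$\sigma=1$, the non-zero entries have magnitude at least 1, and the budget is $n\mu^2$.**

### A. Measurement Matrices

Given a candidate set $\mathcal I$ and a map $\pi:[n]\to[B]$, define the bucket sums

$$z_b=\sum_{j\in\mathcal I:\ \pi(j)=b}x_j .$$

To apply a matrix $\mathbf G$ to $\mathbf z$, we give coordinate $j\in\mathcal I$ the column $\mathbf G\mathbf e_{\pi(j)}$ and give all other coordinates a zero column.

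We use the following consequence of the restricted isometry property of random sign matrices [14] and the stability of $\ell_1$ minimization [15].

**Fact.** There is an absolute constant $C_0$ such that, for all $1\le k\le B$, some $m_0\times B$ matrix $\boldsymbol\Phi$ with unit columns and $m_0\le C_0k\log(eB/k)$ has the following property. If $\mathbf z$ is $k$-sparse and $\|\mathbf y-\boldsymbol\Phi\mathbf z\|\le s$, then any minimizer $\widehat{\mathbf z}$ of $\|\mathbf z'\|_1$ subject to $\|\mathbf y-\boldsymbol\Phi\mathbf z'\|\le s$ satisfies $\|\widehat{\mathbf z}-\mathbf z\|\le C_0s$.

### B. Screening and Voting

Each of the following steps takes one round. Let $\eta=\epsilon/5$.

**Screen$(\mathcal I,q,\gamma)$.** Set $B=\min\{n,\lceil2k^2/(q\gamma)\rceil\}$. Let $\pi$ be the identity if $B=n$, and a uniformly random map otherwise. Put

$$u=\sqrt{2\log\tfrac k\gamma},\qquad v=\sqrt{2\log\tfrac4{q\gamma}},\qquad a=(1+\eta)(u+v)^2,\qquad \Delta=2m_0+4\log\tfrac1\gamma .$$

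Let $\mathbf G$ have $m_1=\lceil C_0^2\Delta/\eta^2\rceil$ rows and independent, uniformly signed entries $\pm\sqrt{a/m_1}$. Observe

$$\mathbf y=\sqrt{\eta a}\,\boldsymbol\Phi\mathbf z+\mathbf w,\qquad \mathbf y'=\mathbf G\mathbf z+\mathbf w'.$$

Compute $\widehat{\mathbf z}$ from $\mathbf y/\sqrt{\eta a}$ as in the Fact, with $s^2=\Delta/(\eta a)$. Set $\widehat{\mathbf z}=0$ if the program is infeasible. Form

$$\widetilde{\mathbf z}=\widehat{\mathbf z}+a^{-1}\mathbf G^T(\mathbf y'-\mathbf G\widehat{\mathbf z}),$$

and return $\{j\in\mathcal I:|\widetilde z_{\pi(j)}|\ge v/(u+v)\}$.

**Vote$(\mathcal I,D,\gamma)$**, for $D>1$. Put $\alpha=96D$ and

$$\tau=\Big\lceil4\log\frac k\gamma+\frac{2\log(n/\gamma)}{\log D}\Big\rceil .$$

Perform $\tau$ independent trials. In each trial, hash $\mathcal I$ uniformly into $20k$ buckets and draw independent labels $t_j$ uniformly from $[0,1]$. For each bucket observe

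$$y=\alpha\sum_jx_j+w,\qquad y'=\alpha\sum_jt_jx_j+w',$$

where the sums run over the bucket. Index $j$ receives a vote if its bucket has $|y|\ge\alpha/2$ and $|y'-t_jy|\le6$. Return the indices with at least $\tau/2$ votes.

> **Algorithm 1: $R$-Round Compressed Sensing.**
>
> *Parameters.* Set $\mathcal I_1=[n]$ and $\gamma_r=2^{-r}\delta/4$. If $R=1$, let $\rho=1$. Otherwise let $\rho$ be the least $r\ge2$ such that $r=R$ or $\ell_r\le\max\{1,\eta^2\log k\}$.
>
> - If $\rho=2$, set $D=e^{\eta^2L/2}$ and $q_1=1/(D^2\log n)$.
> - If $\rho\ge3$, set $D=\log n$, $q_1=1/\ell_{\rho-1}$, and $q_r=\ell_{\rho-r}^{-3}$ for $2\le r<\rho$.
>
> *Stage 1.* For $r=1,\dots,\rho-1$, let $\mathcal I_{r+1}=\mathrm{Screen}(\mathcal I_r,q_r,\gamma_r)$. If $|\mathcal I_{r+1}|>k+q_rn$, halt and return $\emptyset$.
>
> *Stage 2.* If $\rho\ge2$ and $k\le\sqrt n$, return $\mathrm{Vote}(\mathcal I_\rho,D,\gamma_\rho)$. Otherwise return $\mathrm{Screen}(\mathcal I_\rho,1/(2n),\gamma_\rho)$.

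## IV. Proofs of Main Results

The four lemmas in this section are proved in the Appendix.

### A. Proof of Theorem 1

**Lemma 1.** *Screen uses $O(\eta^{-2}[k\log(eB/k)+\log(1/\gamma)])$ rows, and its columns have norm at most $(1+\eta)(u+v)$. If $S\subseteq\mathcal I$, then with probability at least $1-4\gamma$ its output contains $S$ and at most $qn$ other indices.*

**Lemma 2.** *Vote uses $40k\tau$ rows, and its columns have squared norm at most $2\alpha^2\tau$. If $S\subseteq\mathcal I$, it returns $S$ with probability at least $1-2\gamma$.*

Screening with $q=1/(2n)$ leaves no false index. Hence Algorithm 1 returns $S$ with probability at least $1-\sum_r4\gamma_r\ge1-\delta$, using $\rho\le R$ rounds.

It remains to count energy and rows. The halting rule makes the counts valid on every run. Implied constants depend only on $\epsilon$ and $\delta$, and $n\geq C$ may be assumed large. We use $kL=O(m_*)$, which holds because $L\le2\log k$ if $k\ge\log n$, and $L^2=O(\log n)$ otherwise.

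*Case $\rho=1$.* The columns have norm at most $(1+\eta)\lambda_1+O(1)$, and there are $O(k\log(n/k))$ rows.

*Case $\rho=2$.* Here $\log(1/q_1)=\ell_2+\eta^2L$ and $\sqrt{2L}\le\lambda_2$. The first round therefore has column norms at most $(1+\eta)^2\lambda_2+O(1)$. It has $O(k\min\{L,\log(n/k)\})$ rows.

If $k\le\sqrt n$, the second round has $\tau=O(m_*/k)=O(\log n)$. It uses $O(m_*)$ rows and energy
$$O\big((k+q_1n)D^2\log n\big)=O(n).$$
If $k>\sqrt n$, it uses $O(k\log(n/k))$ rows and energy $O((k+q_1n)\log n)=O(k\log k+n)$. This is at most $\eta^2n\lambda_R^2+O(n)$ once $C$ is large, because $k\le n/C$.

*Case $\rho\ge3$.* Write $s_r=\ell_{\rho-r}$ for $1\le r<\rho$. The choice of $\rho$ gives

$$s_1>\max\{1,\eta^2\log k\},\qquad s_{r+1}=e^{s_r}\ge2s_r,\qquad s_{\rho-2}=\log\log n .$$

In particular $k\le(\log n)^{1/\eta^2}\le\sqrt n$ and $L=O(\log\log n)$. Since $\log(1/q_1)\le\ell_\rho$, the first round has column norms at most $(1+\eta)\lambda_\rho+O(1)$. It has $O(kL)$ rows.

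For $2\le r<\rho$, both $\log(1/q_r)$ and $\log(k/\gamma_r)$ are $O(s_{r-1})$. Round $r$ thus uses $O(ks_{r-1})$ rows and energy $O((k+q_{r-1}n)s_{r-1})$. We have $\sum_{r=2}^{\rho-1}s_{r-1}\le2\log\log n$ and $\sum_rq_rs_r=O(1)$. Together these rounds use $O(kL)$ rows and energy $O(n)$.

In the last round $\tau=O(L+(\log n)/L)$, so it has $O(m_*)$ rows. At most $k+n/\log^3n$ columns are non-zero, each of squared norm $O(\log^3n)$. Its energy is $O(n)$.

*Totals.* The choice of $\rho$ ensures $\lambda_\rho\le(1+\eta)\lambda_R$. In every case the energy is at most

$$n\Big[\big((1+\eta)^3\lambda_R+O(1)\big)^2+\eta^2\lambda_R^2+O(1)\Big]\le n\big((1+\epsilon)\lambda_R+C\big)^2,$$

since $(1+\eta)^3+\eta\le1+5\eta$. Finally, $m_*=O(k\log(n/k))$ when $k\le\sqrt n$, and $k\log(n/k)\le m_*$ when $k>\sqrt n$. Both measurement bounds follow. ∎

### B. Proof of Theorem 2

Let $E_j^r=\sum_{i\le r}\|\mathbf A_i\mathbf e_j\|^2$ be the energy given to coordinate $j$ in the first $r$ rounds. It is determined by $\omega,\mathbf y_1,\dots,\mathbf y_{r-1}$.

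**Lemma 3.** *Let $\mathbf x'=\mathbf x\pm\mathbf e_j$, and let $F$ be an event determined by $\omega,\mathbf y_1,\dots,\mathbf y_r$. For all $b,u>0$,*

$$\mathbb P_{\mathbf x'}(F,\ E_j^r\le b)\le e^{b/2+u\sqrt b}\,\mathbb P_{\mathbf x}(F)+e^{-u^2/2}.$$

Let the signal be $\mathbf 1_S$ with $S$ a uniform $k$-subset, and let $J$ be uniform in $S$. Given $S\setminus\{J\}$, the index $J$ is uniform on at least $n/2$ values. On any run, at most $n\mu^2/b'$ coordinates receive energy above $b'$. Applying Lemma 3 with $\mathbf x=\mathbf 1_{S\setminus\{J\}}$ and $u=\sqrt b$, and averaging, gives

$$\mathbb P(E_J^r\le b,\ E_J^{r+1}>b')\le\frac{2\mu^2}{b'}e^{3b/2}+e^{-b/2}, \tag{2}$$

$$\mathbb P(E_J^R\le b,\ \widehat S=S)\le\frac2ne^{3b/2}+e^{-b/2}. \tag{3}$$

The leading constant comes from the next lemma, which makes no assumption on the correlations between columns.

**Lemma 4.** *Fix $c>0$. Let $\mathbf A$ have $k+N$ columns, each of norm at most $a$, and let $S$ be a uniform $k$-subset of $[k+N]$. Suppose some estimator recovers $S$ from $\mathbf A\mathbf 1_S+\mathbf w$ with probability at least $c$. Then, as $N\to\infty$ and uniformly in $k\ge1$,*

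$$a\ge(1-o(1))\big(\sqrt{2\log k}+\sqrt{2\log N}\big).$$

Now let $\mu=\theta\lambda_R$. Suppose that $\mathbb P(\widehat S=S)\ge\theta^{2k}+c$ along a subsequence, for some $c>0$. We derive a contradiction.

*Step 1: $\ell_R$ has the order of $\lambda_R^2$.* For a set $U$ of size $k+1$, the events $\{\widehat S=U\setminus\{j\}\}$, $j\in U$, are disjoint. Average their probabilities under the signal $\mathbf 1_U$ over $U$, and change measure to $\mathbf 1_{U\setminus\{j\}}$. This gives

$$1\ge(k+1)\,\mathbb E\Big[\mathbf 1\{\widehat S=S\}\,\frac1{n-k}\sum_{j\notin S}e^{Z_j-E_j^R/2}\Big],\qquad Z_j=\sum_r\langle\mathbf A_r\mathbf e_j,\mathbf w_r\rangle .$$

Let $\bar Z$ be the average of $Z_j$ over $j\notin S$, and put $\tilde\mu^2=n\mu^2/(n-k)$. By Jensen's inequality the inner average is at least $e^{\bar Z-\tilde\mu^2/2}$. Since $\mathbb E[Z_j^2\mid S]=\mathbb E[E_j^R\mid S]$, we have $\mathbb E\bar Z^2\le\tilde\mu^2$. With $u=\sqrt{2/c}$, Chebyshev's inequality gives $\mathbb P(\bar Z<-u\tilde\mu)\le c/2$. Hence

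$$1\ge(ck/2)\,e^{-u\tilde\mu-\tilde\mu^2/2}.$$

It follows that $\sqrt{2\log k}\le(\theta+o(1))\lambda_R$, and so $\sqrt{2\ell_R}\ge(1-\theta-o(1))\lambda_R$. Therefore

$$\ell_R\to\infty,\qquad\log k=O(\ell_R),\qquad\mu^2=O(\ell_R). \tag{4}$$

*Step 2: the first round must produce a short list containing $S$.* Suppose $R\ge2$. Put $b_r=\ell_{R-r+1}/4$ for $2\le r\le R$. Then $b_2=e^{\ell_R}/4$, $b_{r+1}=e^{4b_r}/4$, and $n=e^{4b_R}$. Define

$$\mathcal H=\{j:E_j^2>b_2\}.$$

This set depends only on $(\omega,\mathbf y_1)$, and $|\mathcal H|\le4n\mu^2/\ell_{R-1}$.

If $j\notin\mathcal H$, then either $E_j^R\le b_R$, or $E_j^r\le b_r$ and $E_j^{r+1}>b_{r+1}$ for some $2\le r<R$. For these thresholds and large $n$, (4) shows that the right sides of (2) and (3) are at most $2e^{-b_r/2}$ and $2e^{-b_R/2}$. A union bound over $j\in S$ and $r$ gives

$$\mathbb P(\widehat S=S,\ S\not\subseteq\mathcal H)\le2k\sum_{r=2}^Re^{-b_r/2}\le4ke^{-b_2/2}=o(1).$$

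Let $\mathcal E=\{S\subseteq\mathcal H\}$. If $R=1$, take instead $\mathcal H=\widehat S$ and $\mathcal E=\{\widehat S=S\}$. In both cases $\mathbb P(\mathcal E)\ge\theta^{2k}+c-o(1)$. Fix a value of $\omega$ for which this bound holds, so that $\mathbf A_1$ is deterministic.

*Step 3: discard the large columns.* Choose $\theta'\in(\theta,1)$ so close to 1 that $(\theta/\theta')^{2i}\le\theta^{2i}+c/4$ for all $i\ge1$. Put $\beta=1-(\theta/\theta')^2$ and

$$W=\{j:\|\mathbf A_1\mathbf e_j\|\le\theta'\lambda_R\}.$$

The budget gives $|W|\ge\beta n$. Let $k'=|S\cap W|$ and $\kappa=c\beta/16$. If $k\le1/\kappa$, then
$$\mathbb P(k'<\kappa k)=\mathbb P(k'=0)\le(1-\beta)^k\le\theta^{2k}+c/4.$$
If $k>1/\kappa$, then $\operatorname{Var}k'\le\mathbb Ek'$ and Chebyshev's inequality give $\mathbb P(k'<\kappa k)\le4/(\beta k)\le c/4$.

Thus $\mathbb P(\mathcal E,\ k'\ge\kappa k)\ge c/2$ for large $n$. Fix a value of $S\setminus W$ for which $k'\ge\kappa k$ and $\mathcal E$ has conditional probability at least $c/2$. The set $S'=S\cap W$ is now a uniform $k'$-subset of $W$. Observing $\mathbf y_1$ is equivalent to observing $\mathbf A_1\mathbf 1_{S'}+\mathbf w_1$.

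*Step 4: turn the list into an exact estimate.* Let $N=|W|-k'$ if $R=1$, and $N=\lfloor\ell_{R-1}/\ell_R^2\rfloor$ otherwise. In both cases $\log N=(1-o(1))\ell_R$. Form $V$ by adding to $S'$ a uniform $N$-subset of $W\setminus S'$.

For $R\ge2$, the added indices meet $\mathcal H$ with probability at most
$$\frac{4Nn\mu^2}{\ell_{R-1}(|W|-k)}=O(\mu^2/\ell_R^2)=o(1).$$
For $R=1$, they miss $\mathcal H$ whenever $\mathcal E$ occurs. In either case $V\cap\mathcal H=S'$ with probability at least $c/3$. Fix a value of $V$ for which this remains true.

Given $V$, the set $S'$ is a uniform $k'$-subset of $V$. Lemma 4 yields

$$\theta'\lambda_R\ge(1-o(1))\big(\sqrt{2\log k'}+\sqrt{2\log N}\big)=(1-o(1))\lambda_R,$$

which contradicts $\theta'<1$. ∎

### C. Proof of Theorem 3

*Step 1: a counting bound.* Let the signal be $\mathbf 1_S$ with $S$ a uniform $k$-subset, and let $J$ be uniform in $S$. Put $b_1=10KL$ in case (a) and $b_1=10K\ell_R$ in case (b), and let $b_{r+1}=e^{2b_r}$.

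Markov's inequality gives $\mathbb P(E_J^1>b_1)\le1/10$. By (2), $\mathbb P(E_J^R>b_R)\le1/10+o(1)\le1/8$. So with probability at least $3/4$, at most half of the indices in $S$ receive energy above $b_R$. Put $h=\lceil k/2\rceil$. With probability at least $1/2$, the event

$$F_{S,T}=\{\widehat S=S,\ E_j^R\le b_R\text{ for all }j\in T\}$$

therefore occurs for some $h$-subset $T$ of $S$.

Put $s=k\sqrt{b_R}$. Let $\widetilde{\mathbb P}_U$ be the law of the run when the signal is $\mathbf 1_U$ and the noise variance is $s^2$. Stack the matrices and observations into $\mathbf A$ and $\mathbf y$, and write $\mathbf w=\mathbf y-\mathbf A\mathbf 1_S$. On $F_{S,T}$ we have $\|\mathbf A\mathbf 1_T\|\le s$. Since $s^2\ge2$, on this event

$$\frac{d\mathbb P_{\mathbf 1_S}}{d\widetilde{\mathbb P}_{S\setminus T}}\le s^m\exp\Big(-\frac{\|\mathbf w\|^2}2+\frac{\|\mathbf w+\mathbf A\mathbf 1_T\|^2}{2s^2}\Big)\le e\,s^m .$$

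Summing over $S$ and $T$, with $U=S\setminus T$, gives

$$\frac12\binom nk\le e\,s^m\sum_U\sum_T\widetilde{\mathbb P}_U(\widehat S=U\cup T)\le e\,s^m\binom n{k-h}.$$

The ratio of the two binomial coefficients is at least $((n-k)/k)^h\ge n^{k/6}$. Hence

$$m\ge\frac{(k/6)\log n-2}{\log k+b_{R-1}}. \tag{5}$$

In case (b), induction on $r$ gives $b_r=\ell_{R-r}^{o(1)}$ for $1\le r<R$. Thus $b_{R-1}=(\log n)^{o(1)}$, and (b) follows.

In case (a), (5) gives $m=\Omega(k(\log n)/L)$, which proves the claim if $k<\log n$. It remains to show $m=\Omega(k\log k)$ when $k\ge\log n$. In this range $\mu^2\le2K\log k$. We use cancellation between signed entries to show that the first round must carry order $k\log k$ nats of information.

*Step 2: shortening the list by cancellation.* Put $b=1.8\log n$. Let $\mathcal H(\mathbf y)$ be the set $\{j:E_j^2>b\}$ that results from first-round data $\mathbf y$. It always has at most $5n/9$ elements.

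Now put $h=\lfloor k/2\rfloor$ and $p=\lfloor k^{1/1000}\rfloor$. Let $S$ and $Q$ be independent uniform subsets of $[n]$ of sizes $h$ and $p$, and let $\mathbf y=\mathbf A_1\mathbf 1_S+\mathbf w_1$. From $\mathcal O=(\mathbf y,Q,\omega)$ one can compute

$$\mathcal D=\Big\{j\notin Q:\ (Q\cup\{j\})\setminus\mathcal H\big(\mathbf y-\mathbf A_1\mathbf 1_{Q\cup\{j\}}\big)=\{j\}\Big\}.$$

Fix $\mathbf y$, $\omega$ and the union $Q\cup\{j\}$. At most one of the $p+1$ choices of $j$ in this union satisfies the defining condition. Therefore

$$\mathbb E|\mathcal D|\le n/(p+1). \tag{6}$$

Let $J$ be uniform in $S$. Condition on $Q\cap S=\emptyset$, which has probability $1-o(1)$. Then $\mathbf y'=\mathbf y-\mathbf A_1\mathbf 1_{Q\cup\{J\}}$ is a first-round observation of the admissible signal

$$\mathbf x'=\mathbf 1_{S\setminus\{J\}}-\mathbf 1_Q .$$

Given $\mathbf x'$, $\mathbf y'$ and $\omega$, the index $J$ is uniform outside the support of $\mathbf x'$. Hence $\mathbb P(J\in\mathcal H(\mathbf y'))\le5/9+o(1)$.

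Next, complete the run on $\mathbf x'$, and let $i$ be uniform in $Q$. Apply Lemma 3 with $\mathbf x=\mathbf x'+\mathbf e_i$, $u=\sqrt b/20$, and $F=\{\widehat S=\operatorname{supp}\mathbf x'\}$. As in (3), the average of $\mathbb P_{\mathbf x}(F)$ is at most $2/n$. A union bound over $Q$ gives

$$\mathbb P\big(F,\ Q\not\subseteq\mathcal H(\mathbf y')\big)\le p\,(2n^{-0.01}+n^{-0.002})=o(1).$$

Since $\mathbb P(F)\ge3/4$, we have $\mathbb P(Q\subseteq\mathcal H(\mathbf y'))\ge3/4-o(1)$. Combining the two estimates and removing the conditioning,

$$\mathbb P(J\in\mathcal D)\ge\tfrac34-\tfrac59-o(1)\ge\tfrac16. \tag{7}$$

*Step 3: comparison with capacity.* If $J$ were independent of $\mathcal O$, then by (6) the event in (7) would have probability at most $1/(p+1)$. Data processing therefore gives

$$I(J;\mathcal O)\ge\tfrac16\log(p+1)-\log2 .$$

List $S$ in random order. The resulting tuple has entropy at least $h\log(n/2)$, and its conditional entropy given $\mathcal O$ is at most $hH(J\mid\mathcal O)$. Hence

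$$I(S;\mathcal O)\ge h\big(I(J;\mathcal O)-\log2\big)=\Omega(k\log k).$$

On the other hand, $\operatorname{Cov}(\mathbf 1_S)\preceq(h/n)\mathbf I$. Given $\omega$, the covariance of $\mathbf A_1\mathbf 1_S$ thus has trace at most $k\mu^2$. The Gaussian capacity bound and the inequality $\log(1+t)\le\sqrt t$ give

$$I(S;\mathcal O)=I(S;\mathbf y\mid\omega)\le\frac m2\log\Big(1+\frac{k\mu^2}m\Big)\le\frac12\sqrt{mk\mu^2}.$$

Since $\mu^2\le2K\log k$, we conclude that $m=\Omega(k\log k)$. ∎

## Appendix

### A. Proof of Lemma 1

There are $m_0+m_1$ rows, and each non-zero column has squared norm $\eta a+a=(1+\eta)^2(u+v)^2$.

The vector $\mathbf z$ is $k$-sparse. Since $\mathbb Ee^{\|\mathbf w\|^2/4}=2^{m_0/2}$, the event $\Omega_0=\{\|\mathbf w\|^2\le\Delta\}$ has probability at least $1-\gamma$. On $\Omega_0$, the Fact shows that $\mathbf d=\mathbf z-\widehat{\mathbf z}$ satisfies

$$\frac{\|\mathbf d\|^2}{m_1}\le\frac{C_0^2\Delta}{\eta am_1}\le\frac\eta a .$$

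The columns $\mathbf g_b$ of $\mathbf G$ have squared norm exactly $a$, so

$$\widetilde z_b-z_b=\frac1a\Big\langle\mathbf g_b,\ \mathbf w'+\sum_{b'\ne b}d_{b'}\mathbf g_{b'}\Big\rangle .$$

Condition on $\pi$, $\mathbf w$ and $\mathbf g_b$. The right side is a Gaussian variable of variance $1/a$ plus an independent Rademacher sum whose squared coefficients total at most $\|\mathbf d\|^2/m_1$. On $\Omega_0$ it is therefore sub-Gaussian with variance proxy $(1+\eta)/a=(u+v)^{-2}$. Each of its one-sided tails beyond $t/(u+v)$ has probability at most $e^{-t^2/2}$.

The map $\pi$ is injective on $S$ except with probability at most $\gamma$. When it is injective, $|z_{\pi(j)}|\ge1$ for all $j\in S$. On $\Omega_0$, some index of $S$ is then lost with probability at most $ke^{-u^2/2}=\gamma$.

An index $j\notin S$ shares a bucket with an element of $S$ with probability at most $q\gamma/2$. If it does not, then on $\Omega_0$ it survives with probability at most $2e^{-v^2/2}=q\gamma/2$. By Markov's inequality, the probability that $\Omega_0$ holds and more than $qn$ such indices survive is at most $\gamma$. The four failure probabilities sum to at most $4\gamma$. ∎

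### B. Proof of Lemma 2

The row count and column bound follow from the construction. Consider one trial.

For $j\in S$, no other element of $S$ shares its bucket with probability at least $0.95$. Also $|w|,|w'|\le3$ with probability at least $0.99$. When both hold, $|y|\ge\alpha-3\ge\alpha/2$ and $|y'-t_jy|=|w'-t_jw|\le6$. So $j$ receives a vote with probability at least $0.9$. By Hoeffding's inequality it is omitted from the output with probability at most $e^{-0.32\tau}\le\gamma/k$.

For $j\notin S$, the label $t_j$ is independent of $(y,y')$ because $x_j=0$. A vote requires $t_j$ to lie in an interval of length $12/|y|\le24/\alpha$. So $j$ is returned with probability at most

$$2^\tau(24/\alpha)^{\tau/2}=D^{-\tau/2}\le\gamma/n .$$

A union bound completes the proof. ∎

### C. Proof of Lemma 3

On the first $r$ rounds, the likelihood ratio $d\mathbb P_{\mathbf x'}/d\mathbb P_{\mathbf x}$ equals $\exp(Z+E_j^r/2)$, where

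$$Z=\pm\sum_{i\le r}\langle\mathbf A_i\mathbf e_j,\ \mathbf y_i-\mathbf A_i\mathbf x'\rangle .$$

Conditioning on one round at a time gives $\mathbb E_{\mathbf x'}\exp(tZ-t^2E_j^r/2)=1$ for all $t$. Taking $t=u/\sqrt b$ yields

$$\mathbb P_{\mathbf x'}(Z>u\sqrt b,\ E_j^r\le b)\le e^{-u^2/2}.$$

On the rest of $\{E_j^r\le b\}$, the likelihood ratio is at most $e^{b/2+u\sqrt b}$. ∎

### D. Proof of Lemma 4

We first show that a slightly stronger design has a small *expected number* of errors. This reduces the problem to a test between two Gaussian distributions.

Put $\nu=\sqrt{2\log k}+\sqrt{2\log N}$ and fix $\xi\in(0,1)$. Let $\mathbf B$ be $\mathbf A$ with the rows of $\xi\nu\mathbf I$ appended. Its columns have norm at most $a+\xi\nu$, and $\|\mathbf B\mathbf z\|\ge\xi\nu\|\mathbf z\|$ for all $\mathbf z$. Define

$$\mathcal C_S=\big\{\mathbf w:\ \langle\mathbf w,\mathbf v\rangle\le\|\mathbf v\|^2/2\ \text{ for all }\mathbf v=\mathbf B(\mathbf 1_{S'}-\mathbf 1_S),\ |S'|=k\big\}.$$

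Nearest-neighbor decoding maximizes the average success probability, so under the design $\mathbf B$ it succeeds with probability at least $c$. Its success implies $\mathbf w\in\mathcal C_S$. Call $S$ *good* if $\mathbb P(\mathbf w\in\mathcal C_S)\ge c/2$. At least a fraction $c/2$ of all $k$-sets are good.

*Step 1: few errors at a slightly higher amplitude.* Let $\widetilde S(\mathbf y)$ minimize $\|\mathbf y-(1+\xi)\mathbf B\mathbf 1_{S'}\|$ over $k$-sets $S'$, with a fixed rule for ties. For any set $U$, write $\mathbb P_U$ for the law of $\mathbf y=(1+\xi)\mathbf B\mathbf 1_U+\mathbf w$.

Under $\mathbb P_S$, put $d=|S\setminus\widetilde S|$ and $\mathbf v=\mathbf B(\mathbf 1_{\widetilde S}-\mathbf 1_S)$. Minimality gives $\langle\mathbf w,\mathbf v\rangle\ge(1+\xi)\|\mathbf v\|^2/2$. Every $\mathbf w'\in\mathcal C_S$ therefore satisfies $\langle\mathbf w-\mathbf w',\mathbf v\rangle\ge\xi\|\mathbf v\|^2/2$. Consequently

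$$\operatorname{dist}(\mathbf w,\mathcal C_S)^2\ge\xi^2\|\mathbf v\|^2/4\ge\xi^4\nu^2d/2 .$$

For a standard Gaussian vector and any closed set $\mathcal C$ of positive measure, Maurey's inequality [16] states that $\mathbb E\exp(\operatorname{dist}(\mathbf w,\mathcal C)^2/4)\le1/\mathbb P(\mathbf w\in\mathcal C)$. For good $S$ and all $i\ge1$, it follows that

$$\mathbb P_S(d\ge i)\le(2/c)\exp(-\xi^4\nu^2i/8).$$

Put $t=\lceil8/\xi^4\rceil$. Since $\nu\to\infty$ and $e^{-\nu^2}\le(kN)^{-2}$, we have, uniformly over good $S$,

$$\mathbb E_S\,d=o(1),\qquad\mathbb P_S(d\ge t)=o(1/k). \tag{8}$$

*Step 2: a binary test.* Choose a $(k-1)$-set $T$ and an index $j\notin T$ uniformly, and let $S=T\cup\{j\}$. Define

$$F_{T,j}=\{j\in\widetilde S,\ |\widetilde S\setminus T|\le t\}.$$

For fixed $T$ and $\mathbf y$, at most $t$ of these events occur. The average of $\mathbb P_T(F_{T,j})$ is thus at most $t/N$. By Markov's inequality, $\mathbb P_T(F_{T,j})\le8t/(cN)$ for all but a fraction $c/8$ of the pairs $(T,j)$.

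We also have $\mathbb P_S(F_{T,j}^c)\le\mathbb P_S(j\notin\widetilde S)+\mathbb P_S(d\ge t)$. For good $S$, (8) shows that the average of this bound over $j\in S$ is $o(1/k)$. So $\mathbb P_S(F_{T,j}^c)\le1/(2k)$ for at least a fraction $c/2-o(1)$ of the pairs. Some pair therefore satisfies both

$$\mathbb P_T(F_{T,j})\le\frac{8t}{cN},\qquad\mathbb P_{T\cup\{j\}}(F_{T,j}^c)\le\frac1{2k}.$$

These two laws are Gaussian with identity covariance, and their means are at distance $(1+\xi)\|\mathbf B\mathbf e_j\|$. Let $\Psi$ be the standard normal upper tail. The Neyman–Pearson lemma gives

$$(1+\xi)(a+\xi\nu)\ge\Psi^{-1}\Big(\frac{8t}{cN}\Big)+\Psi^{-1}\Big(\frac1{2k}\Big).$$

For $z\ge0$ we have $\Psi(z)\ge e^{-(z+2)^2/2}$, so $\Psi^{-1}(p)\ge\sqrt{2\log(1/p)}-2$ for $p\le1/2$. The right side is therefore at least $\nu-O_{c,\xi}(1)$. Divide by $\nu$, let $N\to\infty$, and then let $\xi\to0$. ∎
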